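# A Distribution-free Learning Curve for Least-squares Importance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the *importance* $w$, the ratio of a test density to a training density, with $b$ basis functions. Kanamori, Hido and Sugiyama (2009) derived an asymptotic learning curve for least-squares importance fitting (LSIF), assuming strict complementarity, an invertible Gram matrix, and $n_{\rm te}/n_{\rm tr}^2\to\infty$. We introduce a closed-form variant whose mean squared error exceeds that of the best function in the model by at most
$$b\left(\frac{B^2}{n_{\rm tr}}+\frac{B}{n_{\rm te}}\right)$$
whenever $w\le B$. The bound holds for all sample sizes, all training distributions and all square-integrable bases. The model may be misspecified, and $B$ need not be known. A minimax lower bound shows that the constant one is optimal in both terms. The result extends to kernel models and to unbounded importances. We also show that no estimator taking values in the linear model, LSIF included, admits such a guarantee.

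**Keywords:** density ratio, learning curve, oracle inequality, leverage, minimax risk

## 1. Introduction

The *importance* is the density ratio that converts averages under a training distribution into averages under a test distribution. Two applications motivate its estimation.

> **Covariate shift adaptation:** When the input distribution changes after training, weighting the training loss by the importance recovers the test risk (Shimodaira, 2000).
>
> **Outlier detection:** The ratio of the density of clean data to that of contaminated data is small at anomalous points (Hido et al., 2008).

Kanamori et al. (2009) proposed fitting a linear model to the importance under the squared loss. Their methods are LSIF and its closed-form relaxation uLSIF. Their main theorem (Theorem 3, with Theorem 5 as its uLSIF counterpart) expands the expected cost up to order $1/n_{\rm tr}$. It concerns a fixed, nondegenerate problem, and the test sample must be so large that its randomness is negligible. It gives no bound at any particular sample size.

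Later work established rates for kernel models (Kanamori et al., 2012; Zellinger et al., 2023; Nguyen et al., 2023; Liu et al., 2026), neural networks (Xu et al., 2025) and local polynomials (Holzmann and Meister, 2026). These results place conditions on the model or the densities, and they do not identify the minimax constant. In ordinary regression, by contrast, an excess risk of order $b/n$ is attainable with no condition on the inputs (Forster and Warmuth, 2002). We know of no published counterpart for importance estimation. This paper provides one, with the optimal constant.

The method, *augmented LSIF* (aLSIF), changes one step of uLSIF. When computing the contribution of a test sample $z$ to the estimate at $x$, it adds both $x$ and $z$ to the training Gram matrix. Adding the evaluation point is an idea of Vovk (2001) and Azoury and Warmuth (2001). Adding the test sample as well makes the higher-order part of the risk an integral of a positive semidefinite kernel, which enters with a favorable sign and can be discarded.

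We prove four results.

- aLSIF satisfies a finite-sample oracle inequality under square integrability alone (Theorem 2 and Corollary 3).
- Its learning curve has an exact first-order expansion for any relation between the sample sizes (Theorem 4).
- The constant in the finite-sample bound cannot be improved by any estimator (Theorem 5).
- Changing the estimator is necessary, since every estimator inside the model has worst-case excess cost at least $1/8$ (Proposition 6).

Section 2 defines and analyzes aLSIF, and Section 3 gives the lower bounds. Section 4 works through two examples, Section 5 compares the results with earlier work, and Section 6 concludes. Proofs are collected in the appendices.

## 2. Augmented Least-squares Importance Fitting

This section introduces the estimator and states its learning curve.

### 2.1 Formulation and Notation

We observe independent samples $x^{\rm tr}_1,\dots,x^{\rm tr}_n\sim P$ and $x^{\rm te}_1,\dots,x^{\rm te}_m\sim Q$, where $n=n_{\rm tr}\ge1$ and $m=n_{\rm te}\ge1$. The target is $w=dQ/dP$. Write $\|\cdot\|$ for the norm of $L^2(P)$ and $|\cdot|$ for the Euclidean norm. The cost of a function $f$ is
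$$J(f)=\frac12\int f^2dP-\int f\,dQ=\frac12\|f-w\|^2-\frac12\|w\|^2 .$$

Let $\varphi(x)\in\mathbb R^b$ be the vector of basis functions, and put $J(\alpha)=J(\alpha^\top\varphi)$. Our only standing assumption is
$$\int w^2dP<\infty,\qquad \int|\varphi|^2dP<\infty .$$
Let $H=\int\varphi\varphi^\top dP$ and $h=\int\varphi\,dQ$. For a regularization parameter $\lambda\geq0$, the *effective dimension* is
$$\mathcal N(\lambda)=\operatorname{tr}\big(H(H+\lambda I)^{-1}\big)\quad(\lambda>0),\qquad \mathcal N(0)=\operatorname{rank}H .$$
It never exceeds $b$. When $\lambda>0$ we also allow $b=\infty$, meaning that $\varphi$ takes values in a separable Hilbert space. This covers kernel models.

The basis is fixed. If it is built from held-out data, such as kernel centers set aside from the test sample, the results apply conditionally on those data.

We next recall the result to be improved. Let $\alpha^*(\mu)$ minimize $J(\alpha)+\mu 1_b^\top\alpha$ over $\alpha\ge0$. The LSIF solution $\widehat\alpha(\mu)$ minimizes the empirical version of this objective. Theorem 3 of Kanamori et al. (2009) assumes invertibility of the Gram matrix, strict complementarity at $\alpha^*(\mu)$, and $m/n^2\to\infty$. It states that
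$$\mathbb E[J(\widehat\alpha(\mu))]=J(\alpha^*(\mu))+\frac{c_\mu}{2n}+o\Big(\frac1n\Big)\tag{1}$$
with an explicit coefficient $c_\mu$. If $\mu=0$ and no constraint is active, then $c_0=\operatorname{tr}(H^{-1}C_{w^*})$. Here $w^*=h^\top H^{-1}\varphi$ is the projection of $w$ onto the model, and $C_f$ is the covariance matrix of $f\varphi$ under $P$.

### 2.2 Augmented Least-squares Formulation

Put $\rho=(n+2)\lambda$ and $S_n=\rho I+\sum_{i=1}^n\varphi(x_i^{\rm tr})\varphi(x_i^{\rm tr})^\top$. With $^+$ denoting the pseudo-inverse, define
$$K_n(x,z)=\varphi(x)^\top\big(S_n+\varphi(x)\varphi(x)^\top+\varphi(z)\varphi(z)^\top\big)^{+}\varphi(z).$$
The aLSIF estimator is
$$\widehat w(x)=\frac{n+1}{m}\sum_{j=1}^mK_n(x,x_j^{\rm te}).\tag{2}$$

If $S_n$ is invertible, let $G(x,z)=\varphi(x)^\top S_n^{-1}\varphi(z)$. The Woodbury formula gives
$$K_n(x,z)=\frac{G(x,z)}{(1+G(x,x))(1+G(z,z))-G(x,z)^2}.$$
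Up to normalization, deleting the denominator gives uLSIF before its negative coefficients are set to zero. One matrix inversion therefore suffices. After preprocessing, an evaluation of $\widehat w$ takes $O(b^2+mb)$ operations.

Since $w\ge0$, replacing $\widehat w$ by $\max(0,\widehat w)$ cannot increase $J$. All the upper bounds below therefore hold for this non-negative version too.

### 2.3 Convergence Analysis of aLSIF

The population kernel $\varphi(x)^\top H^{-1}\varphi(z)$ defines a projection in $L^2(P)$, so it equals its own square as an operator. Our analysis rests on a one-sided, finite-sample form of this identity. Let $K_{n+1}$ be defined from $n+1$ training samples with the same $\rho$.

**Lemma 1** *Let $g(x)=\int K_n(x,z)\,dQ(z)$. Then*
$$(n+1)\,\mathbb E\|g\|^2\le\mathbb E\iint K_{n+1}(z,z')\,dQ(z)\,dQ(z').$$

The lemma is proved in Appendix B. It leads to our main result.

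**Theorem 2** *For every $P$, $\varphi$, $n\ge1$ and $\lambda\ge0$ there is a bounded function $L\ge0$ with $\int L\,dP\le\mathcal N(\lambda)$ such that, for every $Q$ and every $m\ge1$,*
$$\mathbb E[J(\widehat w)]\le\inf_\alpha\Big\{J(\alpha)+\frac\lambda2|\alpha|^2\Big\}+\frac12\int\Big(\frac{w^2}{n}+\frac{w}{m}\Big)L\,dP .\tag{3}$$

Appendix C proves the theorem and gives $L$ explicitly in terms of expected leverages. Bounding $w$ in the last integral yields a statement in which the distributions enter the error term only through $B$ and $\mathcal N(\lambda)$.

**Corollary 3** *If $w\le B$, then for all $n,m\ge1$ and $\lambda\ge0$,*
$$\mathbb E\|\widehat w-w\|^2\le\inf_\alpha\big\{\|\alpha^\top\varphi-w\|^2+\lambda|\alpha|^2\big\}+\mathcal N(\lambda)\Big(\frac{B^2}{n}+\frac Bm\Big).$$
*In particular, aLSIF with $\lambda=0$ satisfies*
$$\mathbb E[J(\widehat w)]\le\min_{\alpha\in\mathbb R^b}J(\alpha)+\frac b2\Big(\frac{B^2}{n}+\frac Bm\Big).\tag{4}$$

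The minimum in Eq. (4) is at most $J(\alpha^*(\mu))$ for every $\mu$, and at most the cost of every ideal uLSIF solution. Thus Eq. (4) is a finite-sample counterpart of Eq. (1). It has no remainder term, and it needs no complementarity, invertibility or relation between $n$ and $m$.

### 2.4 First-order Learning Curve

For a fixed pair of distributions, the leading terms of the learning curve can be found exactly. Let $r=w-w^*$, and let $C_{\rm te}$ be the covariance matrix of $\varphi$ under $Q$.

**Theorem 4** *Let $b<\infty$ and $\lambda=0$. Suppose that $H$ is invertible and $\int|\varphi|^2(w^2+r^2)\,dP<\infty$. As $n\to\infty$, uniformly in $m\ge1$,*
$$\mathbb E[J(\widehat w)]=J(w^*)+\frac{\operatorname{tr}(H^{-1}(C_w-C_r))}{2n}+\frac{\operatorname{tr}(H^{-1}C_{\rm te})}{2m}+o\Big(\frac1n+\frac1m\Big).\tag{5}$$

Appendix D contains the proof. To compare Eq. (5) with Eq. (1), assume $h\ne0$ and distinguish two cases.

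Suppose first that $\mu>0$, or that some constraint is active with a positive multiplier. The optimality conditions of LSIF then exclude $H\alpha^*(\mu)=h$. Hence $J(w^*)<J(\alpha^*(\mu))$, and aLSIF has the strictly smaller limit.

Otherwise the two limits agree. If the model is correct, then $r=0$ and the coefficient of $1/n$ in Eq. (5) is exactly that of Eq. (1), so the finite-sample guarantee costs nothing at first order. Under misspecification the coefficients can differ, and we do not claim that ours is always smaller.

## 3. Lower Bounds

We now show that Eq. (4) has the best constant, and that attaining it requires leaving the model.

### 3.1 Optimality of the Constant

Divide $[0,1]$ into $b$ equal intervals and use their indicators as the basis. Let $\mathcal P_B$ consist of the pairs $(P,Q)$ whose densities are positive, are constant on each interval, and satisfy $w\le B$. For these pairs the model is correct, with a non-negative basis and positive coefficients.

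**Theorem 5** *Let $b\ge2$ and $\varepsilon=b(B/n+1/m)$, and suppose that $2\varepsilon^{1/4}\le\log B$. Every estimator $\widetilde w$ satisfies*
$$\sup_{(P,Q)\in\mathcal P_B}\Big\{\mathbb E[J(\widetilde w)]-\min_\alpha J(\alpha)\Big\}\ge(1-18\varepsilon^{1/4})\,\frac{b-1}{2}\Big(\frac{B^2}{n}+\frac Bm\Big).$$

The proof is in Appendix E. Combined with Eq. (4), the theorem shows that the minimax excess cost is
$$(1+o(1))\,\frac b2\Big(\frac{B^2}{n}+\frac Bm\Big)$$
as $b\to\infty$ and $\varepsilon\to0$, with $B$ bounded away from one. The ratio $n/m$ is arbitrary, so each of the two terms has the optimal constant.

Small $\varepsilon$ is the relevant regime. The excess term in Eq. (4) equals $B\varepsilon/2$, while the zero function already has excess cost at most $B/2$.

### 3.2 Estimators inside the Linear Model

The estimate (2) is generally not of the form $\alpha^\top\varphi$. This cannot be avoided.

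**Proposition 6** *For all $n,m\ge1$ and $c<1/8$, there is a single basis function with values in $(0,1]$ having the following property. For every estimator $\widetilde\alpha$, some pair with $P=Q$ satisfies*
$$\mathbb E[J(\widetilde\alpha)]-\min_\alpha J(\alpha)\ge c .$$

This covers LSIF and uLSIF with any data-dependent regularization. On the same problems, aLSIF with $\lambda=0$ has excess cost at most $1/(2n)+1/(2m)$. The proof, in Appendix F, adapts the rare high-leverage construction known from regression (Shamir, 2015; Mourtada et al., 2021).

## 4. Illustrative Examples

Two analytic examples show what is gained by removing conditions on $P$.

### 4.1 A Gaussian Basis Function

Let $P$ have density $e^{-|x|}/2$ on $\mathbb R$, let $\varphi(x)=e^{-x^2/2}$, and let $w=\varphi/\int\varphi\,dP$. The model is correct. For $0\le\mu<h$ no constraint is active, so strict complementarity holds trivially. LSIF returns $\widehat\alpha=\max(0,\widehat h-\mu)/\widehat H$, where $\widehat h$ and $\widehat H>0$ are the independent empirical versions of $h$ and $H$.

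With probability $e^{-nt}$, every training sample has absolute value at least $t$, and then $\widehat H\le e^{-t^2}$. Hence $\mathbb E[\widehat H^{-2}]\ge e^{2t^2-nt}$ for all $t>0$. It follows that
$$\mathbb E[J(\widehat\alpha)]=\infty\qquad\text{for all }n,m .$$
Thus Eq. (1) requires an integrability condition beyond its stated hypotheses. In this example $w<1.6$, so Eq. (4) bounds the excess cost of aLSIF by $1.3/n+0.8/m$.

### 4.2 A Smooth Importance

Let $w$ be Hölder of order $s$ on $[0,1]^d$. Use piecewise polynomials of degree less than $s$ on $k^d$ equal cubes. Then $b=O(k^d)$, and Taylor's theorem gives uniform approximation error $O(k^{-s})$. Taking $\lambda=0$ and $k\asymp\min(n,m)^{1/(2s+d)}$ in Corollary 3 gives
$$\mathbb E\|\widehat w-w\|^2=O\big(\min(n,m)^{-2s/(2s+d)}\big).$$
The constant depends only on $s$, $d$ and the Hölder norm. The training density may vanish, be unbounded, or fail to exist.

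## 5. Relation to Existing Methods

We compare the results first with work on density ratios and then with work on regression.

### 5.1 Kernel and Neural Network Estimators

Kanamori et al. (2012) obtained convergence rates for kernel uLSIF. Finite-sample bounds for bounded kernels under source conditions were developed by Zellinger et al. (2023) and Nguyen et al. (2023). Singh (2021) analyzed the related kernel ridge estimator of a Riesz representer. Unbounded ratios were treated under tail or moment conditions by Xu et al. (2025) and Liu et al. (2026).

Theorem 2 requires no bounded kernel, source condition or minimum sample size, and in finite dimension it holds down to $\lambda=0$. It does not, however, imply the high-probability bounds in this literature, or the faster rates available under stronger source conditions.

### 5.2 Local Polynomial Estimators

Holzmann and Meister (2026) localized LSIF. They proved the rate of Section 4.2 without logarithmic factors, both pointwise and in Lebesgue $L^2$, and derived a two-sample asymptotic variance. Their risk bounds assume bounded densities and a local lower bound on the training density, and the estimator is trimmed when its Gram matrix is nearly singular. Corollary 3 shows that, for aLSIF under the $L^2(P)$ loss, these conditions are unnecessary.

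### 5.3 Relative Density Ratios

Yamada et al. (2013) stabilized uLSIF by mixing the whole test Gram matrix into the training one; see also Bach (2026). This changes the target to a bounded transform of $w$. aLSIF inserts one test sample at a time and keeps $w$ as the target.

### 5.4 Distribution-free Regression

The closest work in technique is that of Forster and Warmuth (2002). For responses bounded by $Y$, their leverage-corrected predictor has excess squared error at most $2Y^2b/n$ under any input distribution. Mourtada et al. (2021) and Yang et al. (2023) developed this approach further. We borrow its use of exchangeability. The bound on expected leverage by concavity is also standard (see Mourtada and Rosasco, 2022).

These regression results do not apply directly here, because no response is observed at the training points. Labeling the pooled samples by their origin leads to the regression function $mw/(n+mw)$, which changes both the model and the loss. The new ingredients in this paper are the two-point augmentation (2) and the positivity argument of Lemma 1.

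## 6. Conclusions

A closed-form modification of uLSIF has a learning curve that can be bounded at every sample size, under every training distribution, and with the minimax optimal constant. For a correct model with no active constraint, it reproduces the first-order coefficient that Kanamori et al. (2009) found for unpenalized LSIF, and it supplies the test-sample term.

Our guarantees are in expectation, for a basis and a value of $\lambda$ chosen independently of the samples used for fitting. Sharp deviation bounds, data-driven model selection with the same constant, and the gap between $b-1$ and $b$ remain open.

## Appendix A. Hat Matrices

This appendix sets up the notation and elementary facts used in the upper bounds. The value $\rho=(n+2)\lambda$ stays fixed as the number of points $N$ varies.

Let $u_1,u_2,\dots$ be i.i.d. from $P$. Write $\varphi_i=\varphi(u_i)$, $w_i=w(u_i)$ and $\mathbf w=(w_1,\dots,w_N)^\top$. Let $\Phi$ have rows $\varphi_1^\top,\dots,\varphi_N^\top$, and put
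$$\Pi=\Phi(\rho I+\Phi^\top\Phi)^+\Phi^\top .$$
The symbol $\mathbb E_N$ indicates that $\Pi$ is formed from $N$ points.

For $\rho>0$ we have $\Pi=\Gamma(\Gamma+\rho I)^{-1}$ with $\Gamma=\Phi\Phi^\top$, so $0\preceq\Pi\prec I$. As $\rho\downarrow0$, $\Pi$ converges to its value at $\rho=0$, which is the orthogonal projection onto the range of $\Phi$. Consequently
$$\sum_{j\ne1}\Pi_{1j}^2=(\Pi^2)_{11}-\Pi_{11}^2\le\Pi_{11}(1-\Pi_{11}),\tag{6}$$
with equality when $\rho=0$. Define
$$\ell_N(x)=\mathbb E_N[\Pi_{11}\mid u_1=x],\qquad t_N=\frac1N\mathbb E_N[\mathbf w^\top\Pi\mathbf w],\qquad k_N=\mathbb E_N[\Pi_{12}w_1w_2].$$
The entry $\Pi_{12}$ is $K_{N-2}(u_1,u_2)$ computed from the training samples $u_3,\dots,u_N$. Together with $dQ=w\,dP$ and exchangeability, this gives
$$k_N=\mathbb E\iint K_{N-2}\,dQ\,dQ,\qquad (N-1)k_N=t_N-\int\ell_Nw^2dP .\tag{7}$$

**Lemma 7** *The following statements hold.*

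- *(a) $t_{n+2}\ge-2J(\alpha)-\lambda|\alpha|^2$ for every $\alpha$.*
- *(b) $(N-1)t_{N+1}\le Nt_N$.*
- *(c) $0\le\ell_{N+1}\le\ell_N\le1$, and $N\int\ell_N\,dP$ is nondecreasing in $N$.*
- *(d) $(n+2)\int\ell_{n+2}\,dP\le\mathcal N(\lambda)$.*

**Proof** By dominated convergence it suffices to treat $\rho>0$. We have
$$\mathbf w^\top\Pi\mathbf w=\max_\alpha\Big\{\sum_{i=1}^N\big(2w_i\alpha^\top\varphi_i-(\alpha^\top\varphi_i)^2\big)-\rho|\alpha|^2\Big\}.\tag{8}$$
Inserting a fixed $\alpha$ and taking expectations proves (a).

For (b), let $a$ be the maximizer for $N+1$ points. It is a symmetric function of those points. Put $F=\mathbb E[2w_1a^\top\varphi_1-(a^\top\varphi_1)^2]$ and $R=\rho\,\mathbb E|a|^2$, so that $t_{N+1}=F-R/(N+1)$. Inserting $a$ into Eq. (8) for the first $N$ points gives
$$Nt_N\ge NF-R=Nt_{N+1}-\frac R{N+1}.$$
For $N+1$ points, $\rho|a|^2\le a^\top(\rho I+\Phi^\top\Phi)a=\mathbf w^\top\Pi\mathbf w$. Hence $R\le(N+1)t_{N+1}$, and (b) follows.

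Adding a point increases $\Phi^\top\Phi$ and therefore cannot increase $\Pi_{11}$. By eigenvalue interlacing for $\Gamma$, it cannot decrease $\operatorname{tr}\Pi$. Since $N\int\ell_N\,dP=\mathbb E_N\operatorname{tr}\Pi$, this proves (c).

For a positive trace-class operator $A$,
$$\operatorname{tr}\big(A(A+\lambda I)^{-1}\big)=\min_M\big\{\operatorname{tr}(M^\top M)+\lambda^{-1}\operatorname{tr}\big((I-M)^\top A(I-M)\big)\big\},$$
with minimizer $M=A(A+\lambda I)^{-1}$. For $N=n+2$ and $A=\Phi^\top\Phi/N$, the left side is $\operatorname{tr}\Pi$ and $\mathbb EA=H$. Inserting $M=H(H+\lambda I)^{-1}$ and taking expectations proves (d). ∎

## Appendix B. Positivity of the Remainder

We prove Lemma 1, together with a bound on its slack that is needed in Appendix D. By Eq. (7), the lemma asserts that
$$\Delta:=k_{n+3}-(n+1)\mathbb E\|g\|^2\ge0 .$$

Assume first that $\rho>0$. Draw one more training sample $x^{\rm tr}_{n+1}$, write $S=S_{n+1}$, and define
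$$s(z)=\big(1+\varphi(z)^\top S^{-1}\varphi(z)\big)^{-1/2},\quad\psi(z)=s(z)S^{-1/2}\varphi(z),\quad\tau(z,z')=\psi(z)^\top\psi(z').$$
Since $|\psi|^2=1-s^2$, we have $|\tau|<1$. By the Sherman–Morrison formula,
$$v:=\int\big(S+\varphi(z)\varphi(z)^\top\big)^{-1}\varphi(z)\,dQ(z)=S^{-1/2}\int s\psi\,dQ .$$
The definition of $K_n$ gives $g(x^{\rm tr}_{n+1})=\varphi(x^{\rm tr}_{n+1})^\top v$. The vector $v$ is symmetric in all $n+1$ training samples, so
$$(n+1)\mathbb E\|g\|^2=\mathbb E\big[v^\top(S-\rho I)v\big]=\mathbb E\Big|\int s\psi\,dQ\Big|^2-\rho\,\mathbb E|v|^2 .\tag{9}$$

Now let $U=(\varphi(z),\varphi(z'))$, $s=s(z)$, $s'=s(z')$ and $\tau=\tau(z,z')$. The Woodbury formula yields
$$U^\top(S+UU^\top)^{-1}U=I_2-(I_2+U^\top S^{-1}U)^{-1}=I_2-\frac1{1-\tau^2}\begin{pmatrix}s^2&-ss'\tau\\-ss'\tau&s'^2\end{pmatrix}.\tag{10}$$
The off-diagonal entry is
$$K_{n+1}(z,z')=\frac{ss'\tau}{1-\tau^2}=\sum_{j=0}^\infty ss'\tau^{2j+1}.$$
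The terms all have the same sign and $|K_{n+1}|\le1$, so we may integrate term by term. Since $\tau^k$ is the inner product of $\psi(z)^{\otimes k}$ and $\psi(z')^{\otimes k}$,
$$\iint K_{n+1}\,dQ\,dQ=\sum_{j=0}^\infty\Big|\int s\,\psi^{\otimes(2j+1)}dQ\Big|^2\ge\Big|\int s\psi\,dQ\Big|^2 .$$
Combined with Eq. (9), this gives $\Delta\ge0$. The case $\rho=0$ follows by dominated convergence. ∎

**Lemma 8** *Let $\rho=0$ and $\nu=\max_i\Pi_{ii}$. Then $(n+2)\Delta\le2\,\mathbb E_{n+3}[\nu\Pi_{11}w_1^2]$.*

**Proof** Start again with $\rho>0$. Identify $z,z'$ with $u_1,u_2$, and the training samples with $u_3,\dots,u_{n+3}$. Then Eq. (10) is the upper-left block of $\Pi$, which shows that
$$\tau=\frac{\Pi_{12}}{\sqrt{(1-\Pi_{11})(1-\Pi_{22})}},\qquad \Pi_{12}-ss'\tau=\Pi_{12}\tau^2 .$$
By Eq. (9),
$$\Delta=\mathbb E_{n+3}[\Pi_{12}\tau^2w_1w_2]+\rho\,\mathbb E|v|^2 .$$
Since $|\Pi_{12}|\le\nu$, we have $|\tau|\le\min\{1,\nu/(1-\nu)\}\le2\nu$. The arithmetic–geometric mean inequality then gives
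$$|\Pi_{12}|\tau^2w_1w_2\le\nu\,\Pi_{12}^2\Big(\frac{w_1^2}{1-\Pi_{11}}+\frac{w_2^2}{1-\Pi_{22}}\Big).$$
By exchangeability and Eq. (6), the right side has expectation at most $2\,\mathbb E_{n+3}[\nu\Pi_{11}w_1^2]/(n+2)$.

Finally,
$$\rho|v|^2\le\int\rho\,\varphi(z)^\top(\rho I+A_z)^{-2}\varphi(z)\,dQ(z),\qquad A_z=S-\rho I+\varphi(z)\varphi(z)^\top .$$
The matrix $A_z$ does not depend on $\rho$. The integrand is at most one, and it tends to zero as $\rho\downarrow0$ because $\varphi(z)$ lies in the range of $A_z$. Dominated convergence completes the proof. ∎

## Appendix C. Finite-sample Learning Curve of aLSIF

This appendix proves Theorem 2.

Given the training samples, $\widehat w(x)/(n+1)$ is an average of $m$ i.i.d. terms with mean $g(x)$. Therefore
$$\mathbb E\|\widehat w\|^2=(n+1)^2\Big\{\Big(1-\frac1m\Big)\mathbb E\|g\|^2+\frac1m\mathbb E_{n+2}[w_1\Pi_{12}^2]\Big\},\qquad\mathbb E\int\widehat w\,dQ=(n+1)k_{n+2}.$$
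Using exchangeability in the $1/m$ term, we obtain the identity
$$2\,\mathbb E[J(\widehat w)]=\Big(1-\frac1m\Big)(n+1)^2\mathbb E\|g\|^2-2(n+1)k_{n+2}+\frac{n+1}m\mathbb E_{n+2}\Big[w_1\sum_{j\ne1}\Pi_{1j}^2\Big].\tag{11}$$

By Lemma 1, Eq. (7) and Lemma 7(b), the first term on the right is at most
$$(n+1)k_{n+3}=\frac{n+1}{n+2}\Big(t_{n+3}-\int\ell_{n+3}w^2dP\Big)\le t_{n+2}-\frac{n+1}{n+2}\int\ell_{n+3}w^2dP .$$
The second term equals $-2t_{n+2}+2\int\ell_{n+2}w^2dP$. Bounding the third by Eq. (6) gives
$$2\,\mathbb E[J(\widehat w)]\le-t_{n+2}+\int Dw^2dP+\frac{n+1}m\int\ell_{n+2}w\,dP,\qquad D=2\ell_{n+2}-\frac{n+1}{n+2}\ell_{n+3}.\tag{12}$$

Define
$$L=\frac{(n+2)(n+3)}{n+5}\,D .$$
This function is bounded and depends on neither $Q$ nor $m$. By Lemma 7(c), $D\ge\frac{n+3}{n+2}\ell_{n+2}\ge0$. Hence
$$L\ge nD,\qquad L\ge\frac{(n+3)^2}{n+5}\ell_{n+2}\ge(n+1)\ell_{n+2}.$$
Substituting these inequalities and Lemma 7(a) into Eq. (12) gives Eq. (3).

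It remains to bound $\int L\,dP$. Let $T=(n+2)\int\ell_{n+2}\,dP$. Lemma 7(c) gives $\int\ell_{n+3}\,dP\ge T/(n+3)$, so
$$\int D\,dP\le T\Big(\frac2{n+2}-\frac{n+1}{(n+2)(n+3)}\Big)=\frac{(n+5)\,T}{(n+2)(n+3)} .$$
Thus $\int L\,dP\le T\le\mathcal N(\lambda)$ by Lemma 7(d). ∎

## Appendix D. Asymptotic Learning Curve of aLSIF

This appendix proves Theorem 4.

When $\rho=0$, the matrix $\Pi$ is unchanged by an invertible linear transformation of $\varphi$. We may therefore assume $H=I$. Put $W=\|w^*\|^2=|h|^2=-2J(w^*)$. Since $\int r\varphi\,dP=0$,
$$\operatorname{tr}C_w=\int|\varphi|^2w^2dP-W,\quad\operatorname{tr}C_r=\int|\varphi|^2r^2dP,\quad\operatorname{tr}C_{\rm te}=\int|\varphi|^2w\,dP-W.\tag{13}$$

*Leverage terms.* Let $\Omega_N$ be the event $\sum_{i=2}^N\varphi_i\varphi_i^\top\succeq(N/2)I$, which is independent of $u_1$. Choose $R$ with $\int_{|\varphi|\le R}\varphi\varphi^\top dP\succeq\frac34I$. Hoeffding's inequality, applied to each entry of the truncated sum, shows that $\Pr(\Omega_N^c)$ decays exponentially in $N$. Moreover,
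$$N\Pi_{11}\le2|\varphi_1|^2+N1_{\Omega_N^c},$$
and $\mathbb E[N1_{\Omega_N^c}f(u_1)]\to0$ for every integrable $f$.

Almost surely, $H_N=\Phi^\top\Phi/N\to I$ and $\max_{i\le N}|\varphi_i|^2/N\to0$. Hence $N\Pi_{11}\to|\varphi_1|^2$ and $\nu\to0$. Dominated convergence on $\Omega_N$ now gives
$$N\int\ell_Nw^2dP\to\int|\varphi|^2w^2dP,\quad N\,\mathbb E_N[w_1\Pi_{11}(1-\Pi_{11})]\to\int|\varphi|^2w\,dP,\quad N\,\mathbb E_N[\nu\Pi_{11}w_1^2]\to0.\tag{14}$$

*The term $t_N$.* Let $\mathbf r=(r(u_1),\dots,r(u_N))^\top$. The matrix $\Pi$ fixes the vector of values of $w^*$, and $\int w^*r\,dP=0$. Therefore
$$Nt_N=NW+\mathbb E_N[\mathbf r^\top\Pi\mathbf r].$$
On the permutation-invariant event $\Omega_N'=\{H_N\succeq I/2\}\supset\Omega_N$, we have $\mathbf r^\top\Pi\mathbf r=Z^\top H_N^{-1}Z$, where $Z=N^{-1/2}\sum_ir(u_i)\varphi_i$.

The vector $Z$ converges in law to a centered Gaussian with covariance $C_r$, and $\mathbb E|Z|^2=\operatorname{tr}C_r$ for every $N$. So $|Z|^2$ is uniformly integrable. Since $1_{\Omega_N'}H_N^{-1}$ is bounded and tends to $I$, the contribution of $\Omega_N'$ to $\mathbb E_N[\mathbf r^\top\Pi\mathbf r]$ tends to $\operatorname{tr}C_r$. The complement contributes at most
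$$\mathbb E\big[|\mathbf r|^21_{(\Omega_N')^c}\big]\le N\|r\|^2\Pr(\Omega_N^c)\to0 .$$
Thus $t_N=W+\operatorname{tr}C_r/N+o(1/N)$.

*Conclusion.* Put $c=\int|\varphi|^2(w^2-r^2)\,dP$. By Eqs. (7) and (14),
$$(N-1)k_N=W-\frac cN+o\Big(\frac1N\Big).$$
Lemmas 1 and 8 and Eq. (14) give $(n+1)\Delta=o(1/n)$. Hence
$$(n+1)^2\mathbb E\|g\|^2=W-\frac{W+c}n+o\Big(\frac1n\Big).$$
Substituting into Eq. (11), and using equality in Eq. (6), yields
$$2\,\mathbb E[J(\widehat w)]=-W+\frac{c-W+o(1)}n+\frac{\int|\varphi|^2w\,dP-W+o(1)}m .$$
Neither $o(1)$ term depends on $m$. By Eq. (13), this is Eq. (5). ∎

## Appendix E. Minimax Lower Bound

This appendix proves Theorem 5.

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Consider a smooth one-parameter family with Fisher information $I(\theta)$. Let the prior have a smooth density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. For any smooth $f$ and any estimator $T$,
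$$\mathbb E(T-f(\theta))^2\ge\frac{(\mathbb Ef'(\theta))^2}{\mathbb EI(\theta)+I_0},$$
where the expectations include the prior.

Put $\delta=\varepsilon^{1/4}$. The excess cost is non-negative on $\mathcal P_B$, so we may assume $\delta<1/18$. Set
$$k=b-1,\qquad M=\Big(\frac1n+\frac1{mB}\Big)^{-1},\qquad\beta=\frac Mn,\qquad\gamma=\frac M{mB},\qquad p=\frac\delta{Bk}.$$
Then $\beta+\gamma=1$, $n\beta^2+mB\gamma^2=M$ and $pM\ge\delta/\varepsilon=\delta^{-3}$.

For $\theta\in[-2\delta,0]^k$, give interval $j\le k$ the training and test masses
$$p_j=pe^{-\beta\theta_j},\qquad q_j=Bpe^{\gamma\theta_j}.$$
The last interval receives the remaining masses $p_b$ and $q_b$. On interval $j\le k$ the importance is $Be^{\theta_j}$, which lies in $[1,B]$ because $2\delta\le\log B$. Thus $p\le p_j\le q_j\le\delta/k$ and $p_b\ge q_b\ge1-\delta$, so the pair belongs to $\mathcal P_B$.

With the other coordinates fixed, the Fisher information of the two samples for $\theta_j$ is
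$$n\beta^2p_j\Big(1+\frac{p_j}{p_b}\Big)+m\gamma^2q_j\Big(1+\frac{q_j}{q_b}\Big)\le\frac{pMe^{2\delta}}{1-\delta}\le pMe^{4\delta}.$$
Give the coordinates independent priors with density $\delta^{-1}\sin^2(\pi\theta_j/(2\delta))$, for which $I_0=\pi^2/\delta^2$.

Let $T_j$ be the Lebesgue average of $\widetilde w$ over interval $j$. By Jensen's inequality,
$$\|\widetilde w-w\|^2\ge p\sum_{j\le k}(T_j-Be^{\theta_j})^2 .$$
Apply the van Trees inequality to each coordinate, conditionally on the others. The Bayes risk then satisfies
$$\mathbb E\|\widetilde w-w\|^2\ge\frac{kpB^2e^{-4\delta}}{pMe^{4\delta}+\pi^2/\delta^2}\ge\frac{kB^2}M\cdot\frac{e^{-8\delta}}{1+\pi^2\delta}\ge(1-18\delta)\frac{kB^2}M .$$
Since $B^2/M=B^2/n+B/m$ and the excess cost is $\frac12\|\widetilde w-w\|^2$, the theorem follows. ∎

## Appendix F. Lower Bound inside the Linear Model

This appendix proves Proposition 6.

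For $0<\kappa<1$, let $\varphi=\kappa$ on $[0,1/2)$ and $\varphi=1$ on $[1/2,1]$. Let $P=Q$ be uniform on each half, with mass $\eta$ on the right half. Then $H=(1-\eta)\kappa^2+\eta\ge\kappa^2$ and $h=(1-\eta)\kappa+\eta$. With $a_\eta=\kappa h/H$,
$$J(\alpha)-\min_{\alpha'}J(\alpha')=\frac H2\Big(\alpha-\frac hH\Big)^2\ge\frac12(\kappa\alpha-a_\eta)^2 .$$

Consider $\eta=\kappa^3$ and $\eta=\kappa$. As $\kappa\downarrow0$, we have $a_{\kappa^3}\to1$ and $a_\kappa\to0$. Under either choice, all $n+m$ samples lie in the left half with probability at least $1-(n+m)\kappa$. Conditionally on this event, their law is the same in both cases.

Since $(y-a)^2+(y-a')^2\ge(a-a')^2/2$ for every $y$, the average of the two expected excess costs is at least
$$\big(1-(n+m)\kappa\big)\,\frac{(a_{\kappa^3}-a_\kappa)^2}8 .$$
This exceeds $c$ for sufficiently small $\kappa$. ∎
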